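\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spec}{sp}

\title{The Exact Sampling Threshold of Lifted Auto-Calibration\\ with a Random Coil Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni and Strohmer recover an $n$-sparse image of size $N$, together with $C$ coil sensitivities from a known $k$-dimensional subspace, by lifting and mixed-norm minimization. They state that order $kn\log N$ Fourier samples per coil and order $k\log N$ coils suffice. We determine how many samples this program needs, with the exact leading constant, for every number of coils. We assume a Haar distributed complex coil subspace, uniformly random frequencies, a flat sparsifying basis, random support and signs, and $N^c\le n\le N^{1-c}/k$ for a fixed $c>0$. The threshold is $L^*=n(k+q)$, where $q$ is the upper $n/N$ quantile of an explicit Gaussian quadratic form determined by the coils. Above $(1+\eps)L^*$ recovery is stable and robust. Below $(1-\eps)L^*$ the true lifted matrix is not a minimizer. The threshold has order $kn+n\log(N/n)/r$, where $r\le\min(k,C)$ is the stable rank of the coil coefficients, and it levels off at $2kn$. This floor cannot be lowered by design. For random support and signs, isotropic coil coefficients and $1\ll n\ll N$, the program needs $(2-o(1))kn$ samples per coil with every sensing matrix.

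\medskip\noindent
{\bf Keywords:} Self-calibration, Phase transitions, Lower bounds, Block sparsity, Random matrices, Parallel MRI.
\end{abstract}

\section{Introduction}

A parallel MRI scanner observes one object through several receiver coils, in the hope that more coils will permit fewer Fourier samples. If the coil sensitivities are unknown, part of the data must be spent on calibration. We ask for the exact rate at which coils can be traded for samples when calibration and reconstruction are done by one convex program.

We use the model of Ni and Strohmer \cite{NS},
\begin{equation}\label{model}
y_i=F_\Omega\big((Bh_i)\odot(\Psi^*z)\big)+\text{noise},\qquad i=1,\dots,C.
\end{equation}
The matrix $F_\Omega$ consists of $L$ rows of the unitary $N$-point discrete Fourier transform (DFT), in one or two dimensions. The unitary matrix $\Psi$ and the matrix $B\in\CC^{N\times k}$ with orthonormal columns are known. The $n$-sparse vector $z$ and the coil coefficients $H=[h_1,\dots,h_C]$ are unknown.

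The data are linear in $z\otimes H$, and \cite{NS} recovers this block sparse matrix by $\ell_{1,2}$ minimization. For flat $B$ and $\Psi$, the sufficient conditions stated there are
\begin{equation}\label{old}
L\gtrsim kn\log N,\qquad C\gtrsim k\log N.
\end{equation}
The simulations in \cite{NS} show more than \eqref{old} explains. One coil already works, a few more coils help, and then the gain stops. We prove that, for a random coil subspace and under the assumptions of Section~\ref{sec:assume}, the program has a sharp threshold $L^*$, and that
\begin{equation}\label{sandwich}
2kn+\frac{n(\ell-2)}{r}\ \le\ L^*\ \le\ 2kn+2n\sqrt{\frac{k\ell}{r}}+\frac{n\ell}{r},
\qquad \ell=\log\frac Nn,\quad r=\frac{\|H\|_F^2}{\|H\|^2}.
\end{equation}
The coils divide the logarithmic term, and they leave the term $2kn$ untouched.

\subsection{Notation and outline}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The letter $K$ denotes absolute constants. A standard Gaussian matrix has independent circular complex Gaussian entries of variance one.

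All parameters except $c$ and $\eps$ may depend on $N$, and limits refer to $N\to\infty$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-\alpha})$ for every fixed $\alpha$. We write $\xi\prec a$ if $|\xi|\le N^\eta a$ w.o.p.\ for every fixed $\eta>0$. Such bounds are uniform in the indices involved, so polynomially many of them hold simultaneously.

Section~2 reviews earlier work and Section~3 sets up the program. Section~4 states the theorems and the lemmas behind them. Section~5 gives examples and Section~6 contains the proofs. The Appendix states the results that we quote.

\section{Related work}

\subsection{Related work in auto-calibration}

Lifting was applied to blind deconvolution by Ahmed, Recht and Romberg \cite{ARR}, and to sparse self-calibration by Ling and Strohmer \cite{LS}. Flinth \cite{Fl} analyzed the $\ell_{1,2}$ norm in this setting. The guarantees in \cite{LS,Fl,NS} ask for $kn$ samples times logarithmic factors, with unspecified constants. Oymak et al.\ \cite{Oy} show, up to constants and for several measurement ensembles, that combining norms does no better than the best single norm. Chun and Adcock \cite{CA} give sufficient conditions for parallel acquisition with known sensitivities.

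\subsection{Thresholds for mixed-norm minimization}

Average-case sufficient conditions for multichannel and block sparse recovery appear in \cite{ER,BDC}. Sharp thresholds are known for matrices with independent Gaussian entries \cite{St,DJM}. For long blocks, about two Gaussian measurements per nonzero entry are needed. Cand\`es and Recht \cite{CR} obtain sufficiency from the least-squares dual certificate, which we use as well.

The closest results on the effect of several channels also concern Gaussian designs, with $k=1$. Obozinski, Wainwright and Jordan \cite{OWJ} find the threshold for support recovery with a fixed number of channels, and their sparsity-overlap function is the counterpart of $n/r$ in \eqref{sandwich}. Dey and Donoho \cite{DD} use experiments and message passing to exhibit saturation at $L/N=2\rho-\rho^2$, where $\rho=n/N$.

For scalar basis pursuit, the recent preprint \cite{PC} transfers the Gaussian threshold to subsampled Fourier and related transforms. The lifted matrix of \eqref{model} is of a different kind. All of its $N$ column blocks are generated by the same matrix $B$, and it acts on all $C$ channels at once.

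\subsection{Our contributions}

Theorem~\ref{thm:main} gives matching upper and lower bounds for the program of \cite{NS} with a Haar distributed subspace, for every coil matrix. To our knowledge, no sharp threshold was previously known for lifted self-calibration from Fourier data. The main step is Lemma~\ref{lem:replace}, which shows that each column block is close in operator norm to a Gaussian matrix independent of a small perturbation of the support blocks. The lower bound excludes all dual certificates, and not only the least-squares one.

Theorem~\ref{thm:floor} shows that the floor $2kn$ holds for every sensing matrix. In particular it applies when $B$ and $\Psi$ are fixed and the support is random, the setting that \cite{NS} describes as ideal. Both lower bounds concern exact recovery of $z\otimes H$ by this program. They do not apply to other algorithms.

\section{Problem setup}

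\subsection{Lifting}

Let $\psi_j$ be $\sqrt N$ times the $j$-th column of $\Psi^*$. Then
\begin{equation}\label{orth}
\sum_t\overline{\psi_i(t)}\psi_j(t)=N\,1_{i=j},\qquad
\sum_j\overline{\psi_j(t)}\psi_j(t')=N\,1_{t=t'}.
\end{equation}
Define
\[
U_j=F_\Omega\diag(\psi_j),\qquad A_j=\sqrt{N/L}\;U_jB\in\CC^{L\times k},\qquad A=[A_1,\dots,A_N].
\]
This is the forward matrix of \cite{NS}, multiplied by $\sqrt N$ so that its columns have norm about one. We move a scalar from $H$ to $z$ so that $\|H\|_F=1$. The rescaled data are $Y=AX_0+\mathcal N$, where $X_0=z\otimes H$ has the $k\times C$ blocks $z_jH$.

For $T\subset[N]$, let $A_T$ be the submatrix formed by the blocks in $T$. For a vector or matrix $X$ with $kN$ rows, $X_j$ is its $j$-th block, and $X_T$ is obtained by setting the blocks outside $T$ to zero.

\subsection{Optimization problem}

Given $\|\mathcal N\|_F\le\sqrt C\sigma$, the program is
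\begin{equation}\label{program}
\min\ \|X\|_{1,2}:=\sum_{j=1}^N\|X_j\|_F\quad\text{subject to}\quad\|Y-AX\|_F\le\sqrt C\sigma .
\end{equation}
Suppose that $\sigma=0$, that $z$ has support $S$, and that $u_j=z_j/|z_j|$ on $S$. By the subgradient optimality condition, $X_0$ is a minimizer if and only if there is a \emph{certificate} $V\in\CC^{L\times C}$ with
\begin{equation}\label{cert}
A_j^*V=u_jH\quad(j\in S),\qquad\|A_j^*V\|_F\le1\quad(j\in[N]).
\end{equation}

\section{Main result}

\subsection{Assumptions and main theorem}\label{sec:assume}

The random objects below are mutually independent.
\begin{enumerate}
\item[(H1)] $B$ is Haar distributed among complex $N\times k$ matrices with orthonormal columns, and $\Omega$ is a uniformly random set of $L$ frequencies.
\item[(H2)] $\Psi$ is a fixed unitary matrix with $\mu:=\max_{j,t}|\psi_j(t)|=N^{o(1)}$.
\item[(H3)] $S$ is a uniformly random $n$-subset of $[N]$. The signs $u_1,\dots,u_N\in\CC$ are independent, with mean zero and modulus one.
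\item[(H4)] $n\ge N^c$ and $kn\le N^{1-c}$ for a fixed $c>0$.
\end{enumerate}
We call $z$ \emph{admissible} if $z_j\ne0$ and $z_j/|z_j|=u_j$ for all $j\in S$. Assumption (H2) covers the DFT, the discrete cosine transform and Hadamard bases. Assumptions (H1)--(H3) describe the phase transition experiments of \cite{NS}, except that a real Haar matrix is used there. The theorem in \cite{NS} instead permutes the rows of an arbitrary fixed matrix $B_0$, and (H1) is the case of a Haar distributed $B_0$. Section~\ref{sec:counter} shows that some condition on $B_0$ beyond flatness is necessary.

Let $\Gamma$ be a $k\times k$ standard Gaussian matrix. Define $Z$, $q$ and $L^*$ by
\begin{equation}\label{threshold}
Z=\|\Gamma H\|_F^2,\qquad \PP(Z>q)=\frac nN,\qquad L^*=n(k+q).
\end{equation}

\begin{theorem}\label{thm:main}
Assume (H1)--(H4). Let $C\ge1$, let $H\in\CC^{k\times C}$ be any fixed matrix with $\|H\|_F=1$, and fix $0<\eps\le1/5$. Each of the following holds with probability tending to one.
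\begin{enumerate}
\item[(i)] If $L\ge(1+\eps)L^*$, then for all admissible $z$ and all noise with $\|\mathcal N\|_F\le\sqrt C\sigma$, every solution $\hat X$ of \eqref{program} satisfies
\[
\|\hat X-X_0\|_F\le\frac K\eps\Big(\|(X_0)_{S^c}\|_{1,2}+\sqrt{n}\,\sqrt C\sigma\Big).
\]
In particular, recovery is exact if $z$ is supported on $S$ and $\sigma=0$.
\item[(ii)] If $L\le(1-\eps)L^*$ and $\sigma=0$, then $X_0$ is not a minimizer of \eqref{program} for any admissible $z$ supported on $S$.
\end{enumerate}
\end{theorem}

The error bound in (i) has the form stated in \cite{NS}, and there is no condition on $C$. The next lemma gives \eqref{sandwich}, with $\ell=\log(N/n)$ and $r=\|H\|^{-2}$.

\begin{lemma}\label{lem:q}
If $\ell\ge2$, then $k+(\ell-2)/r\le q\le(\sqrt k+\sqrt{\ell/r})^2$. Moreover $\PP(Z>aq)\le(n/N)^a$ for $a\ge1$, and $\PP(Z>aq)\ge(n/N)^a$ for $0\le a\le1$.
\end{lemma}

\subsection{A necessary condition for every sensing matrix}

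\begin{theorem}\label{thm:floor}
Let $A\in\CC^{L\times kN}$ be any fixed matrix and assume (H3). Let $H$ be random and independent of $(S,u)$, with $\|H\|_F=1$ and $\E HH^*=I/k$. Put $\nu=\sup_{0\preceq M\preceq I}\Var\tr(H^*MH)$. If $0<\eps\le1$ and
\[
L\le kn\Big(2-\frac nN-\frac1n-\eps\Big),
\]
then a certificate \eqref{cert} exists with probability at most
\[
\min\Big\{1-\frac{\eps^2}{16},\ \frac{256}{\eps^4}\Big(\frac3n+\nu\Big)\Big\}.
\]
\end{theorem}

\noindent{\bf Remark.} Both coil models of \cite{NS} satisfy the hypothesis after normalization, with $\nu\le1/C$. So no choice of subspace, basis, trajectory or number of coils lowers the floor. Neither do fixed positive weights on the blocks, since they can be absorbed into $A$. The expression $kn(2-n/N)$ agrees with the Gaussian limit $2\rho-\rho^2$ recalled in Section~2.

\subsection{Conditioning of $A_S$}

In Lemmas~\ref{lem:sets}--\ref{lem:none} we assume (H1)--(H4) and
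\begin{equation}\label{range}
\tfrac32kn\le L\le kn\log^2N .
\end{equation}
The proof of Theorem~\ref{thm:main} reduces to this range. Put
\[
\delta=\Big(\frac1n+\frac{kn}N\Big)^{1/2}\le2N^{-c/2},\qquad\kappa=\frac n{L-kn}\le\frac2k .
\]
Then $k/L\le\delta^2$ and $L/N\prec\delta^2$. Let $S^+$ be a uniformly random superset of $S$ of size $\lceil6n/5\rceil$, and let $\check U_j=F_\Omega\diag(\overline{\psi_j})$.

\begin{lemma}\label{lem:sets}
\begin{enumerate}
\item[(a)] Simultaneously for all $f\in\CC^N$ with $\sum_tf(t)=0$, we have $\|F_\Omega\diag(f)F_\Omega^*\|_F^2\prec\delta^2L\,\|f\|^2/N$.
\item[(b)] $\|\sum_{i\in S^+}U_i^*U_i\|+\|\sum_{i\in S^+}\check U_i^*\check U_i\|\prec\delta^2L/k$.
\item[(c)] W.o.p., $\max_t\sum_{i\in S^+}|\psi_i(t)|^2\le1.01\,|S^+|$.
\end{enumerate}
\end{lemma}

Near the threshold, $A_S$ need not be close to an isometry. It is still well conditioned.

\begin{lemma}\label{lem:cond}
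W.o.p., all singular values of $A_{S^+}$ lie in $[1/20,2]$.
\end{lemma}

When $Ln>N$, the matrix $A_S$ can determine $B$, and hence every other block. The next lemma shows that a small perturbation removes this dependence.

\begin{lemma}\label{lem:replace}
For each $j\in[N]$ there are random matrices $G_j$ and $A^{(j)}$ such that
\[
\|A_j-G_j\|\prec\delta,\qquad\|A_{S\setminus\{j\}}-A^{(j)}\|\prec\delta .
\]
Given $\Omega$ and $S$, these two matrices are independent, and $\sqrt L\,G_j$ is standard Gaussian. In particular, $\max_j\|A_j\|\le2$ w.o.p.
\end{lemma}

\subsection{Dual certificate}

Let $Q$ be a Haar distributed $k\times k$ unitary matrix, independent of everything else. The map $X_j\mapsto QX_j$ carries the problem with data $(BQ,H)$ to the problem with data $(B,QH)$. Since $BQ$ has the law of $B$, it suffices to prove Theorem~\ref{thm:main} with $QH$ in place of $H$.

Put $\Lambda=HH^*$. Let $\Sigma\in\CC^{kn\times k}$ have the blocks $u_iQ\Lambda^{1/2}$ for $i\in S$, and define the least-squares candidate
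\[
V_0=A_S(A_S^*A_S)^{-1}\Sigma .
\]

\begin{lemma}\label{lem:ls}
\begin{enumerate}
\item[(a)] $\|V_0^*V_0/L-\kappa\Lambda\|_*\prec\delta/k$.
\item[(b)] For each $j\notin S$ there is a variable $Z_j$, distributed as $Z$ given $S$, such that $\|A_j^*V_0\|_F^2-\kappa Z_j\prec\delta$.
\end{enumerate}
\end{lemma}

The equation $L=L^*$ is equivalent to $\kappa q=1$. Thus the threshold is the point at which $V_0$ violates about $n$ of the inequalities in \eqref{cert}. The first lemma below is used to show that far fewer violations are harmless. The second shows that far more cannot be repaired.

\begin{lemma}\label{lem:null}
Let $k\le\log^2N$, fix $0<\eta<c$, and put $m=nN^{-\eta}$. W.o.p., all $d\in\CC^{kN}$ satisfy
\[
\|d_{S^c}\|\le\|d_{S^c}\|_1/\sqrt m+10^5\|Ad\| .
\]
\end{lemma}

\begin{lemma}\label{lem:none}
Let $k\le\log^2N$, fix $0<\eps\le1/5$, and suppose that $\kappa q\ge1/(1-\eps)$. W.o.p., every $V\in\CC^{L\times k}$ with $\|V^*V/L-\kappa\Lambda\|_*\le N^{-c/4}$ satisfies $\max_j\|A_j^*V\|_F>1$.
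\end{lemma}

\section{Examples}

\subsection{The relationship between $L$, $C$ and $k$}

Under (H1)--(H4) there are three regimes.
\begin{itemize}
\item If $kr/\ell\to0$, then $L^*\sim n\ell/r$ by Lemma~\ref{lem:q}. Doubling the stable rank halves the number of samples.
\item If $kr/\ell\to\infty$, then $L^*\sim2kn$ by Lemma~\ref{lem:q}. For $k\gg\ell$, a single coil is already in this regime.
\item Suppose that $H$ has $r$ equal nonzero singular values and that $\ell/(kr)\to\theta\in(0,\infty)$. Then $Z/k$ is the average of $kr$ independent standard exponential variables, and Cram\'er's theorem gives
\[
L^*\sim(1+\tau)\,kn,\qquad\text{where }\tau>1\text{ solves }\tau-1-\log\tau=\theta .
\]
\end{itemize}
We always have $r\le\min(k,C)$. For independent $h_i$ uniform on a sphere, the norm bound for matrices with subgaussian rows \cite[Theorem~4.6.1]{Ve} gives $r\ge\min(k,C)/K$ with probability at least $1-2e^{-\max(k,C)}$. On that event
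\[
L^*\asymp kn+\frac{n\log(N/n)}{\min(k,C)} .
\]
So coils beyond the first $k$ gain at most a constant factor. With enough coils, $L=O(kn)$ is attainable exactly when $k^2\gtrsim\log(N/n)$.

\subsection{Flatness of the subspace is not enough}\label{sec:counter}

Let $\Psi=F$ be the unitary DFT. Let $B$ be any row permutation of $k$ columns of $F$, the first of which is constant. The first column of $A_j$ is then a multiple of $F_\Omega F^*e_j$, which vanishes for $j\notin\Omega$. Suppose that the first row of $H$ is nonzero, as it is almost surely for spherical coils. If $j\in S\setminus\Omega$, setting the first row of the block $z_jH$ to zero preserves the data and lowers the norm. Exact recovery therefore has probability at most $(L/N)^n$, for every $C$.

This example meets the hypotheses of Theorem~1 of \cite{NS} with optimal coherence, so that theorem, as stated in the arXiv version, needs a further hypothesis. The difficulty is a normalization in Lemma~4 there: for this $\Psi$, the diagonal blocks of the Gram matrix in that lemma equal $I/N$. Our proofs use no result of \cite{NS}.

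\section{Proofs}

Facts (F1)--(F5) are stated in the Appendix. Under (H1) we write $B=G(G^*G)^{-1/2}$, where $G$ is an $N\times k$ standard Gaussian matrix. By (F2),
\begin{equation}\label{gauss}
A_j=\tilde A_jR,\qquad\tilde A_j=L^{-1/2}U_jG,\qquad R=(G^*G/N)^{-1/2},\qquad\|R-I\|\prec\delta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:q}}

The variable $Z$ is a sum of independent exponential variables. Their means are the nonzero eigenvalues of $HH^*$, each repeated $k$ times. Any such sum $X$ has a log-concave density, so $g(x)=-\log\PP(X>x)$ is convex with $g(0)=0$. This gives the two tail inequalities. Since $g(X)$ is standard exponential, Jensen's inequality also gives $\PP(X\ge\E X)\ge1/e$.

Write $Z=\xi/r+Z'$, where $\xi$ is standard exponential and $Z'$ is the sum of the other terms. The independent events $\xi\ge\ell-1$ and $Z'\ge k-1/r$ have joint probability at least $e^{-\ell}$. This proves the lower bound on $q$.

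For $0<x<1$ we have $\log\E e^{xrZ}\le kxr/(1-x)$. Markov's inequality gives $q\le\ell/(rx)+k/(1-x)$, and minimizing over $x$ proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

We use the leave-one-out identity behind the Marchenko--Pastur law, which for arbitrary matrices still gives an inequality. Related extremal questions for random subframes are discussed in \cite{HGMZ}.

The existence of a certificate depends only on the row space of $A$. After decreasing $L$ if necessary, we may assume that $AA^*=(N/n)I$. Put $\lambda=\eps/4$ and $M=(A_S^*A_S+\lambda I)^{-1}$, with $k\times k$ blocks $M_{ij}$. Define
\[
\Xi=\frac1n\sum_{i,j\in S}\overline{u_i}u_j\Theta_{ij},\qquad\Theta_{ij}=\tr(H^*M_{ij}H).
\]
Then $0\preceq\Theta\preceq I/\lambda$, and so $0\le\Xi\le1/\lambda$. If $V$ is a certificate, then $(N/n)\|V\|_F^2=\|A^*V\|_F^2\le N$. Hence
\[
\Xi=\tfrac1n\tr(V^*A_SMA_S^*V)\le\tfrac1n\|V\|_F^2\le1 .
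\]
It remains to bound $\PP(\Xi\le1)$.

\emph{The mean.} Let $s=\E\Xi=\E\tr M/(kn)$. For $T\subset[N]$ put $E_T=\lambda(A_TA_T^*+\lambda I)^{-1}$. Choose $j$ uniformly in $S$ and let $T=S\setminus\{j\}$. Then
\begin{equation}\label{schur}
(M_{jj})^{-1}=\lambda I+A_j^*E_TA_j,\qquad\tr E_S=L-kn+\lambda\tr M,\qquad0\le\tr E_T-\tr E_S\le k .
\end{equation}
The first identity is a Schur complement, and the second compares the spectra of $A_SA_S^*$ and $A_S^*A_S$. The last bound holds because $0\preceq E_T-E_S\preceq I$ and this difference has rank at most $k$.

Given $T$, the index $j$ is uniform outside $T$. So the conditional mean of $\tr(A_j^*E_TA_j)$ is at most $(N/n)\tr E_T/(N-n+1)$. Jensen's inequality gives $1/s\le\E\tr(M_{jj})^{-1}/k$. With $\rho=n/N$, we obtain
\[
(1-\rho)\Big(\frac1s-\lambda\Big)\le\frac{\E\tr E_T}{kn}\le\frac L{kn}-1+\frac1n+\lambda s\le1-\rho-4\lambda+\lambda s .
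\]
If $s\le1+\lambda$, the left side is at least $1-\rho-2\lambda$, while the right side is smaller than this. Hence $s>1+\lambda$. Since $s\le1+\PP(\Xi>1)/\lambda$, it follows that $\PP(\Xi>1)\ge\lambda^2$. This is the first bound.

\emph{The variance.} We average over $u$, then $H$, then $S$. The variance over $u$ is at most $2\|\Theta\|_F^2/n^2\le2/(n\lambda^2)$. The mean over $u$ is $\tr(H^*\bar MH)$ with $\bar M=\frac1n\sum_jM_{jj}\preceq I/\lambda$, and its variance over $H$ is at most $\nu/\lambda^2$.

The mean over $u$ and $H$ is $\tr M/(kn)$. By \eqref{schur}, exchanging one element of $S$ changes it by at most $1/(n\lambda)$. Revealing the elements of $S$ one at a time gives a martingale with increments at most $1/(n\lambda)$, so its variance is at most $1/(n\lambda^2)$. Altogether $\Var\Xi\le(3/n+\nu)/\lambda^2$, and Chebyshev's inequality gives the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:sets}}

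We may select the elements of $\Omega$, or of $S^+$, independently with the same expected size. Conditioning on the exact size multiplies failure probabilities by at most $N+1$.

(a) For a frequency $a\ne0$, the pairs $\{\omega,\omega+a\}$ form a graph of degree at most two, which is a union of three matchings. The number of edges of a matching that lie inside $\Omega$ is binomial with mean at most $L^2/N$. Therefore
\[
\max_{a\ne0}|\Omega\cap(\Omega+a)|\prec1+L^2/N\prec\delta^2L .
\]
The entries of $F_\Omega\diag(f)F_\Omega^*$ are Fourier coefficients $\hat f(\omega-\omega')$, where $\hat f(0)=0$ and $\sum_a|\hat f(a)|^2=\|f\|^2/N$. This proves (a).

(b) Fix $\Omega$. We have $\|U_j\|\le\mu$, and \eqref{orth} gives $\sum_{j\in[N]}U_j^*U_j=LI$. By the matrix Chernoff bound in (F1), the sum over $S^+$ has norm $\prec1+nL/N\le\delta^2L/k$. The same argument applies to $\check U_j$.

(c) For each $t$ the sum has mean $|S^+|\ge N^c$, and its terms are at most $\mu^2$. Apply the scalar Chernoff bound. \qed

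\subsection{Proof of Lemma~\ref{lem:cond}}

Condition on $\Omega$ and $S^+$ satisfying Lemma~\ref{lem:sets}, and let $W=\tilde A_{S^+}$. By \eqref{orth}, $\tr(U_i^*U_j)=L\,1_{i=j}$. Using part (c) and \eqref{range}, we get for large $N$
\[
\E W^*W=I,\qquad\E WW^*=\frac kLF_\Omega\diag\Big(\sum_{i\in S^+}|\psi_i|^2\Big)F_\Omega^*\preceq0.81\,I .
\]
For a matrix $M=[M_i]_{i\in S^+}$ with $\|M\|_F=1$, part (b) gives
\begin{equation}\label{vsmall}
\E|\tr(M^*W)|^2=\frac1L\Big\|\sum_iU_i^*M_i\Big\|_F^2\le\frac1L\Big\|\sum_iU_i^*U_i\Big\|\prec\delta^2 .
\end{equation}

Write $W=\sum_ag_aW_a$ with independent real standard Gaussian variables $g_a$. We bound the free model by the usual Fock space argument \cite{Pi}. A free semicircular family is given by $l_a+l_a^*$, where the creation operators satisfy $l_a^*l_b=1_{a=b}I$. The operator $\sum_aW_a\otimes l_a$ is an isometry, and $\sum_aW_a\otimes l_a^*$ has norm $\|\E WW^*\|^{1/2}\le0.9$. Their sum $W_{\rm free}$ therefore satisfies $\spec(W_{\rm free}^*W_{\rm free})\subset[0.1^2,1.9^2]$.

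For any bounded operator $T$, the operator $\mathcal X(T)=\left(\begin{smallmatrix}I&T\\T^*&-I\end{smallmatrix}\right)$ has no spectrum in $(-1,1)$. By a Schur complement, its negative spectrum is $\{-\sqrt{1+x}:x\in\spec(T^*T)\}$. Apply (F3) to $\mathcal X(W)$ with $t=\log N$. Its parameter $\varsigma$ is $1$, and $v\prec\delta$ by \eqref{vsmall}. Hence w.o.p.\ all singular values of $W$ lie within $o(1)$ of $[0.1,1.9]$. Now use \eqref{gauss}. \qed

\subsection{Proof of Lemma~\ref{lem:replace}}

Condition on $\Omega$ and $S$. Take a singular value decomposition $U_j=\sum_{a=1}^Ls_ax_ay_a^*$, and put
\[
O=\sum_{a:\,s_a^2\ge1/2}x_ay_a^*,\qquad P=O^*O\preceq2U_j^*U_j .
\]
With an independent $L\times k$ standard Gaussian matrix $G'$, define
\[
G_j=L^{-1/2}\big(OG+(I-OO^*)G'\big),\qquad A^{(j)}=L^{-1/2}\big[U_i(I-P)G\big]_{i\in S\setminus\{j\}} .
\]
The matrices $OG=OPG$ and $(I-P)G$ are independent, and $OO^*$ is a projection. This gives the claims on the distribution.

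Let $\Delta=U_jU_j^*-I=F_\Omega\diag(|\psi_j|^2-1)F_\Omega^*$. Lemma~\ref{lem:sets}(a) gives $\|\Delta\|_F^2\prec\delta^2L$. Comparing singular values,
\[
\|U_j-O\|_F^2\le2\|\Delta\|_F^2,\qquad\|I-OO^*\|_F^2\le4\|\Delta\|_F^2 .
\]
By (F1), $\|MG\|\prec\|M\|_F+\sqrt k\|M\|$ for fixed $M$, and likewise for $G'$. Therefore $\|\tilde A_j-G_j\|\prec\delta+\sqrt{k/L}\le2\delta$.

It remains to bound $W=\tilde A_{S\setminus\{j\}}-A^{(j)}=L^{-1/2}[U_iPG]_{i\in S\setminus\{j\}}$. First,
\[
\|\E W^*W\|=\max_{\|w\|=1}\frac1L\Big\|\sum_iw_iU_iP\Big\|_F^2
\le\max_{\|w\|=1}\frac2L\Big\|F_\Omega\diag\Big(\overline{\psi_j}\sum_iw_i\psi_i\Big)F_\Omega^*\Big\|_F^2\prec\delta^2 .
\]
Here Lemma~\ref{lem:sets}(a) applies because $i\ne j$, so the function has sum zero. Its squared norm is at most $\mu^2N$.

Second, diagonal matrices commute, so $U_jU_i^*=\check U_i\check U_j^*$. Hence
\[
\E WW^*=\frac kL\sum_iU_iPU_i^*\preceq\frac{2k}L\,\check U_j\Big(\sum_i\check U_i^*\check U_i\Big)\check U_j^* .
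\]
This has norm $\prec\delta^2$ by Lemma~\ref{lem:sets}(b). Thus $\|W\|\prec\delta$ by (F1).

Finally, $\|G_j\|\le1+o(1)$ w.o.p.\ by (F2). We pass from $\tilde A$ to $A$ by \eqref{gauss} and Lemma~\ref{lem:cond}. \qed

\subsection{Proof of Lemma~\ref{lem:ls}}

For fixed vectors we have $|x^*Qy|\prec\|x\|\|y\|/\sqrt k$. Applying this to each entry, and then Hoeffding's inequality in the signs, we obtain
\begin{equation}\label{iso}
\|M'Q\Lambda^{1/2}\|_F\prec\|M'\|_F/\sqrt k,\qquad\|M''\Sigma\|_F\prec\|M''\|_F/\sqrt k .
\end{equation}
Here $M'$ and $M''$ have at most $N$ rows, $M'$ is independent of $Q$, and $M''$ is independent of $(u,Q)$.

We also use that the pseudoinverse and the projection onto the range are Lipschitz in operator norm on matrices with all singular values in $[1/40,3]$. By Lemmas~\ref{lem:cond} and~\ref{lem:replace}, this applies w.o.p.\ to $A_{S\setminus\{j\}}$ and $A^{(j)}$.

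(a) Let $M=(A_S^*A_S)^{-1}$. Then
\[
V_0^*V_0=\Lambda^{1/2}Q^*\Big(\sum_{i\in S}M_{ii}+M'\Big)Q\Lambda^{1/2},\qquad M'=\sum_{i\ne j}\overline{u_i}u_jM_{ij}.
\]
We have $(M_{ii})^{-1}=A_i^*P_iA_i$, where $P_i$ projects onto the orthogonal complement of the range of $A_{S\setminus\{i\}}$. Let $P^{(i)}$ be the corresponding projection for $A^{(i)}$. It is independent of $G_i$, and w.o.p.\ it has rank $L-k(n-1)$. By Lemma~\ref{lem:replace} and (F2),
\[
\|A_i^*P_iA_i-G_i^*P^{(i)}G_i\|\prec\delta,\qquad\|G_i^*P^{(i)}G_i-(1-kn/L)I\|\prec\delta .
\]
Since $1-kn/L\ge1/3$, it follows that $\|\sum_iM_{ii}-\kappa LI\|\prec\delta n$.

Each entry of $M'$ is a quadratic form without diagonal in independent, bounded, centered variables. By decoupling and Khintchine's inequality, its $L^p$ norm is at most a constant depending on $p$ times the Euclidean norm of its coefficients. Hence $\|M'\|_F\prec\|M\|_F\prec\sqrt{kn}$. By \eqref{iso},
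\[
\|\Lambda^{1/2}Q^*M'Q\Lambda^{1/2}\|_*\le\|M'Q\Lambda^{1/2}\|_F\prec\sqrt n\le\delta n .
\]
Since $\tr\Lambda=1$ and $n/L\le1/k$, part (a) follows.

(b) Write $V_0=(A_S^\dagger)^*\Sigma$ and put $V_j=(A^{(j)\dagger})^*\Sigma$. The matrix $A_j^*(A_S^\dagger)^*-G_j^*(A^{(j)\dagger})^*$ has $k$ rows and operator norm $\prec\delta$, so its Frobenius norm is $\prec\delta\sqrt k$. Similarly, $\|A_S^\dagger-A^{(j)\dagger}\|_F\prec\delta\sqrt{kn}$. By \eqref{iso},
\begin{equation}\label{close}
\|A_j^*V_0-G_j^*V_j\|_F\prec\delta,\qquad\|V_0-V_j\|_F\prec\delta\sqrt n .
\end{equation}
Since $\|V_0\|_F\prec\sqrt n$, part (a) also holds for $V_j$.

Write $V_j=O_j(V_j^*V_j)^{1/2}$, where $O_j$ is a function of $V_j$ with orthonormal columns. Since $G_j$ is independent of $V_j$, the matrix $\Gamma_j=\sqrt L\,G_j^*O_j$ is standard Gaussian. Put $Z_j=\tr(\Gamma_j\Lambda\Gamma_j^*)$. Then
\[
\big|\|G_j^*V_j\|_F^2-\kappa Z_j\big|\le\|\Gamma_j\|^2\,\|V_j^*V_j/L-\kappa\Lambda\|_*\prec\delta .
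\]
Together with $\kappa Z_j\prec1$ and \eqref{close}, this proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:null}}

A counterexample $d$ cannot be spread over $S$, because the random set $S^+\setminus S$ would then meet it. It cannot be concentrated either, because $A$ is a restricted isometry at smaller sparsity.

\emph{Restricted isometry.} Separating the real and imaginary parts of $G$ factors $\tilde A$ as in (F4). The frame is $\sqrt{N/L}\,[F_\Omega,\mathrm iF_\Omega,\dots,F_\Omega,\mathrm iF_\Omega]$, with $2k$ blocks. For each $l\le k$, the isometry sends the vector $d^{(l)}$ of $l$-th entries of the blocks of $d$ to two copies of $\Psi^*d^{(l)}/\sqrt2$. Its entries are at most $\mu/\sqrt{2N}$.

Hence w.o.p.\ $\tilde A$ has restricted isometry constant at most $1/2$ at order $t=\lfloor nN^{-\eta/4}\rfloor$. Splitting a vector into groups of $t$ entries of decreasing size gives
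\[
\|x\|/\sqrt2-2\|x\|_1/\sqrt t\le\|\tilde Ax\|\le\sqrt{3/2}\,\big(\|x\|+\|x\|_1/\sqrt t\big).
\]
Multiplying each block by $R$ increases the $\ell_1$ norm by a factor of at most $2\sqrt k$. So, uniformly in $x$,
\begin{equation}\label{rip}
\tfrac12\|x\|-o(1)\le\|Ax\|\le2\|x\|+o(1)\qquad\text{whenever }\|x\|_1\le\sqrt n\,N^{-\eta/6}.
\end{equation}

\emph{A net.} Condition on $A$ and $S^+$ satisfying \eqref{rip}, Lemma~\ref{lem:cond} and $\max_j\|A_j\|\le2$. Then $S^+\setminus S$ is a uniformly random subset of $S^+$ of relative size at least $1/6$. Put $\zeta=10^{-5}$ and $p=nN^{-\eta/2}$.

The set $\{Ax:\|x\|_1\le\sqrt m\}$ lies in the convex hull of $4kN$ points of norm at most $\sqrt{8m}$. By Maurey's empirical method, each of its points is within $\zeta$ of an average of $\lceil8m/\zeta^2\rceil$ of them. These averages form a net of size $\exp(O(m\log N))$, which does not depend on $S$.

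For $y$ in the net, let $w=A_{S^+}^\dagger y$, extended by zero outside $S^+$. Let $w'$ keep only the blocks with $\|w_j\|^2\le1/p$. If $\|w'\|^2\ge\zeta$, the Chernoff bound for sampling without replacement gives
\[
\PP\big(\|w'_{S^+\setminus S}\|^2\le\zeta/12\big)\le e^{-p\zeta/48}.
\]
Since $p/m=N^{\eta/2}$, w.o.p.\ every point of the net satisfies
\begin{equation}\label{spread}
\|w_{S^+\setminus S}\|^2\le\zeta/12\quad\Longrightarrow\quad\|w'\|^2<\zeta .
\end{equation}

\emph{Conclusion.} Suppose that $d$ violates the lemma, and scale it so that $\|d_{S^c}\|=1$. Then $\|d_{S^c}\|_1\le\sqrt m$ and $\|Ad\|\le\zeta$. Choose $y$ in the net within $\zeta$ of $Ad_{S^c}$. By \eqref{rip}, $\|y\|\le3$, so $\|w\|\le60$. Also $\|y+Ad_S\|\le2\zeta$, so $\|w+d_S\|\le40\zeta$. In particular $\|w_{S^+\setminus S}\|\le40\zeta$, and \eqref{spread} gives $\|w'\|^2<\zeta$.

Let $x=d_{S^c}-(w-w')$. Each nonzero block of $w-w'$ has norm above $p^{-1/2}$, so $\|x\|_1\le\sqrt m+\sqrt{kp}\,\|w\|^2$. Thus \eqref{rip} applies to $x$. But
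\[
\|x\|\ge\|x_{S^c}\|\ge1-40\zeta,\qquad\|Ax\|=\|Ad-A(w+d_S)+Aw'\|\le81\zeta+2\sqrt\zeta,
\]
which contradicts \eqref{rip}. \qed

\subsection{Proof of Lemma~\ref{lem:none}}

Put $\eta=c\eps/4$. Condition on $\Omega$ satisfying (F5) with $s=\lfloor L/\log^5N\rfloor$. Let $P_T$ denote the coordinate projection onto a set $T$ of pixels. Splitting $T$ into sets of size at most $s$ gives, for large $N$,
\begin{equation}\label{pixels}
\|F_\Omega P_T\|^2\le\frac{2L}N\Big\lceil\frac{|T|}s\Big\rceil\le N^{-\eta/2}\qquad\text{whenever }|T|\le N^{1-\eta}.
\end{equation}

\emph{Removing peaks.} Fix $V$ as in the lemma, so that $\|V\|_F^2\le3L$. Let $T$ be the set of rows of $F_\Omega^*V$ with squared norm above $3LN^{\eta-1}$. Then $|T|\le N^{1-\eta}$. Put $W=(I-P_T)F_\Omega^*V$. By \eqref{pixels},
\begin{equation}\label{gram}
\|W^*W/L-\kappa\Lambda\|_*\le N^{-c/4}+3N^{-\eta/2}.
\end{equation}
The function $\phi(x)=(\sqrt x-1-\eps/10)_+^2$ is convex on $[0,\infty)$. Define
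\[
\xi_j(G)=L^{-1/2}G^*\diag(\overline{\psi_j})W,\qquad f(G)=\Big(\sum_{j=1}^N\phi\big(\|\xi_j(G)\|_F^2\big)\Big)^{1/2}.
\]
Thus $f$ is the distance from $(\xi_j)_j$ to a product of balls. Denote the rows of $G$ and $W$ by $G(t)$ and $W(t)$. By \eqref{orth},
\[
\sum_j\|\xi_j(G)\|_F^2=\frac NL\sum_t\|G(t)\|^2\|W(t)\|^2\le3N^\eta\|G\|_F^2 .
\]
So $f$ is Lipschitz, with squared constant at most $3N^\eta$.

\emph{The mean.} The variable $\|\xi_j\|_F^2$ has the law of $\tr(\Gamma\Lambda_j\Gamma^*)$, where $\Lambda_j=W^*\diag(|\psi_j|^2)W/L$. By \eqref{orth}, the average of the $\Lambda_j$ is $W^*W/L$. Convexity of $\phi$ gives
\[
\E f^2\ge N\,\E\,\phi\big(\tr(\Gamma W^*W\Gamma^*)/L\big).
\]
Since $k\le\log^2N$, we have $\|\Gamma\|\prec1$. By \eqref{gram}, the argument of $\phi$ is w.o.p.\ at least $\kappa Z-o(1)$. By Lemma~\ref{lem:q}, the event $Z>(1-\eps/2)q$ has probability at least $(n/N)^{1-\eps/2}\ge(n/N)N^{2\eta}$. On this event $\kappa Z\ge1+\eps/2$, and $\phi(1+\eps/2-o(1))\ge\eps^2/100$. Hence $\E f^2\ge\eps^2nN^{2\eta}/200$ for large $N$.

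\emph{All $V$ at once.} The Gaussian Poincar\'e inequality gives $(\E f)^2\ge\E f^2-3N^\eta$. Gaussian concentration then gives
\[
\PP(f=0)\le2\exp(-\eps^2nN^\eta/1200).
\]
The family $(\tilde A_j^*V)_j$ is the sum of $(\xi_j)_j$ and an independent term, which comes from the rows of $G$ in $T$. By Anderson's inequality, shifting a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. Therefore
\[
\PP\big(\max_j\|\tilde A_j^*V\|_F\le1+\eps/10\big)\le\PP(f=0).
\]
The set of matrices $V$ in the lemma contains a $1/N$-net of size $\exp(O(Lk\log N))=\exp(nN^{o(1)})$. By a union bound, w.o.p.\ $\max_j\|\tilde A_j^*V\|_F>1+\eps/10$ on the whole net. The lemma follows from \eqref{gauss} and $\max_j\|A_j\|\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work with the coil matrix $QH$. By polar decomposition there is a $k\times C$ matrix $O$ with $\|O\|\le1$, $H=\Lambda^{1/2}O$ and $HO^*=\Lambda^{1/2}$.

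\medskip\noindent\emph{Part (ii).} A minimizer remains a minimizer when frequencies are added, so we may take $L=\lfloor(1-\eps)L^*\rfloor$. By Lemma~\ref{lem:q}, \eqref{range} holds for large $N$, and $\kappa q\ge1/(1-\eps)$.

Suppose that $k>\log^2N$. Then $L^*=(2+o(1))kn$. The variable $\tr(H^*Q^*MQH)$ is a convex combination of variables $h^*Mh$ with $h$ uniform on the unit sphere. For $0\preceq M\preceq I$, each of these has variance at most $1/k$, so $\nu\le1/k$. Theorem~\ref{thm:floor}, applied conditionally on $A$, proves the claim.

Suppose that $k\le\log^2N$ and that a certificate exists. Multiplying it by $O^*$ gives $V\in\CC^{L\times k}$ with $A_S^*V=\Sigma$ and $\max_j\|A_j^*V\|_F\le1$. The projection of $V$ onto the range of $A_S$ is $V_0$, so $V^*V\succeq V_0^*V_0$. Hence the ordered singular values of $V$ dominate those of $V_0$, and there is a matrix $T$ with $\|T\|\le1$ and $(VT)^*(VT)=V_0^*V_0$. We still have $\max_j\|A_j^*VT\|_F\le1$. By Lemma~\ref{lem:ls}(a) and Lemma~\ref{lem:none}, w.o.p.\ this is impossible.

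\medskip\noindent\emph{Part (i).} Put $e=\|(X_0)_{S^c}\|_{1,2}$. It suffices to show that, with probability tending to one, all admissible $z$ and all $D$ satisfy
\begin{equation}\label{goal}
\|X_0+D\|_{1,2}\le\|X_0\|_{1,2}\quad\Longrightarrow\quad\|D\|_F\le\frac K\eps\big(e+\sqrt n\,\|AD\|_F\big).
\end{equation}
Indeed, $D=\hat X-X_0$ satisfies the premise and $\|AD\|_F\le2\sqrt C\sigma$.

First let $L=L_0:=\lceil(1+\eps)L^*\rceil$. Then \eqref{range} holds and $\kappa q\le1/(1+\eps)$. Define
\[
J=\{j\notin S:\|A_j^*V_0\|_F>1-\eps/10\},\qquad\beta^2=\sum_{j\in J}\|A_j^*V_0\|_F^2 .
\]
Since $(1+\eps/2)/(1+\eps)<(1-\eps/10)^2$, Lemma~\ref{lem:ls}(b) gives
\begin{equation}\label{count}
\E|J|\le N\,\PP\big(Z>(1+\eps/2)q\big)+o(1).
\end{equation}

The matrix $V=V_0O$ satisfies $A_j^*V=u_jQH$ on $S$ and $\|A_j^*V\|_F\le\|A_j^*V_0\|_F$ for all $j$. By Lemma~\ref{lem:cond}, $\|V\|_F\le20\sqrt n$. The premise of \eqref{goal} and the subgradient inequality on $S$ give
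\[
\|D_{S^c}\|_{1,2}\le2e-\operatorname{Re}\tr(V^*AD_S)\le2e+\|V\|_F\|AD\|_F+\sum_{j\notin S}\|A_j^*V\|_F\|D_j\|_F .
\]
Splitting the last sum according to $J$, we obtain
\begin{equation}\label{cone}
\frac\eps{10}\|D_{S^c}\|_{1,2}\le2e+20\sqrt n\,\|AD\|_F+\beta\|D_{S^c}\|_F .
\end{equation}

Suppose that $k>\log^2N$. The upper bound in the proof of Lemma~\ref{lem:q}, with $2\log N$ in place of $\ell$, gives $\PP(Z>(\sqrt k+\sqrt{2\log N})^2)\le N^{-2}$. Since $q\ge k$, \eqref{count} shows that $\beta=0$ with probability tending to one.

Suppose that $k\le\log^2N$. Lemma~\ref{lem:q} and \eqref{count} give $\E|J|\le nN^{-c\eps/2}+o(1)$. Each term of $\beta^2$ is $\prec1$, so $\beta^2\le nN^{-c\eps/3}$ with probability tending to one. Apply Lemma~\ref{lem:null} with $\eta=c\eps/4$ to each column of $D$. By Minkowski's inequality,
\[
\|D_{S^c}\|_F\le\sqrt{k/m}\,\|D_{S^c}\|_{1,2}+10^5\|AD\|_F .
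\]
Since $\beta\sqrt{k/m}\to0$ and $\beta\le\sqrt n$, the last term of \eqref{cone} is absorbed by the others.

In both cases $\|D_{S^c}\|_{1,2}\le(K/\eps)(e+\sqrt n\|AD\|_F)$. Lemmas~\ref{lem:cond} and~\ref{lem:replace} give $\|D_S\|_F\le20(\|AD\|_F+2\|D_{S^c}\|_{1,2})$. This proves \eqref{goal} for $L=L_0$.

For larger $L$, choose $\lfloor L/L_0\rfloor$ disjoint subsets of $\Omega$ of size $L_0$ at random. Let $A^{[a]}$ be their normalized forward matrices. By Markov's inequality, with probability tending to one at least half of them satisfy \eqref{goal}. Since $\sum_a\|A^{[a]}D\|_F^2\le(L/L_0)\|AD\|_F^2$, for each $D$ one of these good matrices has $\|A^{[a]}D\|_F\le2\|AD\|_F$. Hence \eqref{goal} holds for $A$. \qed

\section{Appendix}

\subsection{Quoted results}

\begin{enumerate}
\item[(F1)] \cite{Tr} Let $W$ be a $d_1\times d_2$ matrix with centered jointly Gaussian entries, and let $w=\max(\|\E W^*W\|,\|\E WW^*\|)$. Then $\PP(\|W\|\ge t)\le(d_1+d_2)e^{-t^2/(2w)}$. If $M_i$ are independent positive semidefinite $d\times d$ matrices of norm at most $b$, and $a=\|\sum_i\E M_i\|$, then $\PP(\|\sum_iM_i\|\ge t)\le d\,(ea/t)^{t/b}$ for $t\ge ea$.

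\item[(F2)] \cite[Theorem~4.6.1]{Ve} If $G$ is an $m\times k$ standard Gaussian matrix and $x=(\sqrt k+t)/\sqrt m$, then $\|G^*G/m-I\|\le K(x+x^2)$ with probability at least $1-2e^{-t^2}$.

\item[(F3)] \cite[Theorem~2.1]{BBvH} Let $\mathcal X=M_0+\sum_ag_aM_a$, with self-adjoint $d\times d$ matrices $M_0,M_a$ and independent real standard Gaussian $g_a$. Let $\mathcal X_{\rm free}=M_0\otimes1+\sum_aM_a\otimes s_a$, where $(s_a)$ is a free semicircular family. Put $\varsigma^2=\|\sum_aM_a^2\|$ and $v^2=\sup_{\|M\|_F\le1}\sum_a|\tr(M_aM)|^2$. With probability at least $1-e^{-t^2}$, every point of $\spec(\mathcal X)$ is within $K(\sqrt{v\varsigma}\,(\log d)^{3/4}+vt)$ of $\spec(\mathcal X_{\rm free})$.

\item[(F4)] \cite[Theorem~III.2]{ZGSL} Let the columns of $U\in\CC^{L\times d}$ form a unit-norm tight frame. Let $g\in\mathbb R^d$ be standard Gaussian, and let $T$ have $d$ rows and orthonormal columns. If $L\ge Ks\,d\max_{i,j}|T_{ij}|^2\log^2s\,\log^2d$, then $U\diag(g)T$ has restricted isometry constant at most $1/2$ at order $s$, with probability at least $1-d^{-\log d\,\log^2s}$.

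\item[(F5)] \cite{RV}, \cite[Chapter~12]{FR} If $\Omega$ is a uniformly random set of $L\ge Ks\log^4N$ frequencies, then w.o.p.\ $\sqrt{N/L}\,F_\Omega$ has restricted isometry constant at most $1/2$ at order $s$.
\end{enumerate}

\end{document}
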